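# The Arithmetic of Common Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two agents observe private signals about a parameter with finitely many values. The signals take countably many values, are i.i.d. over time given the parameter, and never rule a parameter out. Suppose the parameter becomes approximate common knowledge along an infinite set $S$ of dates. Along which other dates must it do so? We give an arithmetic sufficient condition and construct examples, with two parameters and bounded likelihood ratios, showing that it is necessary. In particular, common learning along $S$ guarantees common learning if and only if every positive integer is a sum of boundedly many elements of $S\cup\{1\}$. Common learning along the primes therefore implies common learning. Yet agents can commonly learn along the powers of two while common $0.98$-belief in one of the parameters is impossible on a set of dates of density one.

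**Keywords:** Common learning, common belief, private signals, additive bases.

**JEL Classification Numbers:** D82, D83.

## 1 Introduction

Two agents accumulate private signals about an unknown parameter. Given the parameter, the periods are independent and identically distributed, though the two signals within a period may be correlated. Suppose we are told that the parameter becomes approximate common knowledge along the dates $2,4,8,16,\ldots$. Must the same be true at the dates in between? What if we are told this about the prime dates? We show that the first answer is no and the second is yes, and we determine exactly which such inferences are valid.

The question arises from Cripps, Ely, Mailath, and Samuelson (2008), henceforth CEMS. They prove that individual learning implies common learning when signal sets are finite. They also give an example with countably many signals in which common belief in one parameter is impossible at every late date. In both results, all late dates look alike. But common belief matters because it lets agents coordinate, and agents who can act only on certain dates need it only on those dates. It is thus natural to ask how far the counterexample can be pushed. Can common belief fail on one prescribed set of dates while approaching certainty on another?

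We assume throughout that there are finitely many parameters, that signal sets are countable, and that no signal rules out a parameter. Say that $S$ *forces* $T$ if, in every such model, common learning along $S$ implies common learning along $T$. We define a cost $\kappa_S(t)$ of writing some multiple of $t$ as a sum of numbers no larger than $t$. Each summand costs one plus its distance to the next date in $S$. Our result is that

$$S\text{ forces }T\quad\Longleftrightarrow\quad \kappa_S\text{ is bounded on }T.$$

Sufficiency (Proposition 2) comes from combining evident events on overlapping blocks of periods. The main work is the converse (Proposition 3). Whenever $\kappa_S(t)\to\infty$ along $T$, we construct a model in which the agents commonly learn along $S$, while at all late dates in $T$ one parameter is not common $0.98$-belief after *any* history. As in the CEMS example, there are two parameters and likelihood ratios are bounded, so first-order beliefs converge at an exponential rate.

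It follows that the sets forcing all dates are those that become additive bases once $1$ is adjoined. It also follows that, for $\xi\ge1$, the dates $2^n$ force the dates $\lfloor \xi2^n\rfloor$ if and only if $\xi$ is rational. Common learning along $2^n$ implies common learning along $\lfloor1.414\cdot2^n\rfloor$, but not along $\lfloor\sqrt2\cdot2^n\rfloor$.

The closest earlier result is the CEMS counterexample, from which our construction borrows Rubinstein's (1989) chain of messages and the device of raising signals one at a time to widely separated heights. Frick, Iijima, and Ishii (2023) find the speed of common learning with finite signals, and Cripps (2024) treats parameters that are not individually identified. Awaya and Krishna (2025) show that correlation can reduce the long-run commonality of beliefs. Other failures of common learning come from delayed communication (Steiner and Stewart, 2011), dependence across periods (Cripps, Ely, Mailath, and Samuelson, 2013), and network bottlenecks (Rospuskova, Tamuz, and Zhang, 2026). We know of no earlier characterization of what common belief at some dates implies about others.

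## 2 A Model of Learning Along a Set of Dates

### 2.1 Individual Learning

A parameter $\theta$ is drawn from a finite set $\Theta$ according to a full-support prior $p$. In each period a pair of signals is drawn from $\pi^\theta\in\Delta(Z_1\times Z_2)$, independently of other periods. Agent $\ell\in\{1,2\}$ sees the $\ell$th coordinate, whose distribution is $\phi_\ell^\theta$. The other agent is $\hat\ell$. We write $P$ for the induced measure and $P^\theta$ for its conditional given $\theta$.

**Assumption 1** *The sets $Z_1$ and $Z_2$ are countable, and $\phi^\theta_\ell(z)>0$ for all $\ell$, $\theta$, and $z\in Z_\ell$.*

At date $t\in\mathbb N=\{1,2,\ldots\}$, agent $\ell$ has seen a history $h=(z_1,\ldots,z_t)\in Z_\ell^t$. The agent's posterior is determined by the log-likelihood ratios

$$\lambda_\ell^{\theta\theta'}(h)\equiv\sum_{i=1}^t\log\frac{\phi^\theta_\ell(z_i)}{\phi^{\theta'}_\ell(z_i)}.$$

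If the distributions $\phi_\ell^\theta$ are distinct, the agent learns the parameter by the law of large numbers.

### 2.2 Common Learning

Let $B^q_t(F)$ be the event that both agents assign probability at least $q$ to $F$ at date $t$. The event that $F$ is common $q$-belief is $C_t^q(F)\equiv\bigcap_{n\ge1}[B_t^q]^n(F)$. An event $F$ is *$q$-evident* if $F\subset B_t^q(F)$. The letters $S$ and $T$ always denote infinite subsets of $\mathbb N$.

**Definition 1** *The agents* commonly learn $\theta$ along $S$ *if, for each $q\in(0,1)$, $P^\theta(C_s^q(\theta))\to1$ as $s\to\infty$ in $S$. They* commonly learn $\Theta$ along $S$ *if this holds for every $\theta$. The set $S$* forces $T$ *if, in every model satisfying Assumption 1, common learning of $\Theta$ along $S$ implies common learning of $\Theta$ along $T$.*

Common learning in the sense of CEMS is the case $S=\mathbb N$. We use the following result of Monderer and Samet (1989).

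**Proposition 1 (Monderer and Samet)** *$C_t^q(F)$ is the largest $q$-evident event contained in $B_t^q(F)$.*

It helps to keep separate track of an agent's confidence in the parameter and in the other agent.

**Definition 2** *A* $(t,\varepsilon,K)$-certificate *for $\theta$ is a pair of sets $F_\ell\subset Z_\ell^t$, $\ell=1,2$, such that for each $\ell$:*

*(i) $P^\theta(F_\ell)\ge1-\varepsilon$;*

*(ii) $P^\theta(F_{\hat\ell}\mid h)\ge1-\varepsilon$ for all $h\in F_\ell$; and*

*(iii) $\lambda^{\theta\theta'}_\ell(h)\ge K$ for all $h\in F_\ell$ and $\theta'\ne\theta$.*

The margin $K$ is allowed to be negative.

**Lemma 1** *The agents commonly learn $\theta$ along $S$ if and only if, for every $\varepsilon>0$ and $K$, there is an $(s,\varepsilon,K)$-certificate for $\theta$ at all sufficiently large $s\in S$.*

**Proof.** Given a certificate, each agent's posterior on $\theta$ is at least $(1+e^{-K}/p(\theta))^{-1}$ on $F_1\times F_2$. This event has $P^\theta$-probability at least $1-2\varepsilon$. It is $q$-evident and contained in $B_s^q(\theta)$ whenever $q\le(1-\varepsilon)(1+e^{-K}/p(\theta))^{-1}$. Proposition 1 gives sufficiency.

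Conversely, let $C=C_s^q(\theta)$ and

$$F_\ell=\{h\in Z_\ell^s: P(\theta\mid h)\ge q,\ P(C\mid h)\ge q\}.\tag{1}$$

By Proposition 1, $C\subset F_1\times F_2$. Hence $P^\theta(F_\ell)\ge P^\theta(C)$, and

$$P^\theta(F_{\hat\ell}\mid h)\ge1-\frac{1-q}{q}\qquad\text{for all }h\in F_\ell.\tag{2}$$

Also $\lambda_\ell^{\theta\theta'}\ge\log\frac{q\,p(\theta')}{(1-q)p(\theta)}$ on $F_\ell$. Take $q$ close to one and then $s$ large. ■

### 2.3 A Special Case: Even Dates

Suppose the agents commonly learn along the even dates, and let $t$ be large and odd. Split the $t$ periods into three long blocks of odd length. Any two blocks together have even length, so they carry a certificate. Impose all three certificates at once. The errors at most triple, and the three log-likelihood ratios add up to twice that of the whole history. We obtain a certificate at date $t$, so the even dates force all dates. The next section generalizes this argument.

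## 3 Sufficient Conditions for Common Learning

### 3.1 The Cost of a Date

For $b\in\mathbb N$, let $d_S(b)\equiv\min\{s-b:s\in S,\ s\ge b\}$ be the wait from $b$ until a date in $S$. The *cost* of a list $b_1,\ldots,b_m$, repetitions allowed, is $\sum_i(1+d_S(b_i))$. An entry in $S$ costs $1$, and an entry equal to $1$ costs $\min S$. Define

$$\kappa_S(t)\equiv\min\Big\{\sum_{i=1}^m\big(1+d_S(b_i)\big):\ m\ge1,\ \ 1\le b_i\le t,\ \ t\text{ divides }\sum_{i=1}^m b_i\Big\}.$$

**Proposition 2** *Under Assumption 1, if the agents commonly learn $\theta$ along $S$ and $\kappa_S$ is bounded on $T$, then they commonly learn $\theta$ along $T$.*

### 3.2 Preliminary Results: Covering and Deleting Periods

All certificates in this section are for a fixed $\theta$.

**Lemma 2** *Suppose $b_1+\cdots+b_m=Dt$, where $D\in\mathbb N$ and $1\le b_i\le t$. If there is a $(b_i,\varepsilon_i,K_i)$-certificate for each $i$, then there is a $(t,\sum_i\varepsilon_i,\sum_iK_i/D)$-certificate.*

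**Proof.** Arrange the $t$ periods in a circle and lay arcs of lengths $b_1,\ldots,b_m$ end to end around it. No arc overlaps itself, and each period lies in exactly $D$ arcs. Let $F_\ell$ consist of the histories whose restriction to the $i$th arc lies in the $i$th certificate, for every $i$. Independence across periods and the union bound give (i) and (ii). The log-likelihood ratios of the arcs sum to $D$ times that of the history, giving (iii). ■

The arcs form a balanced collection in the sense of Shapley (1967). Rospuskova, Tamuz, and Zhang (2026) also build evident events from conditions on overlapping sets of signals, in a network model.

**Lemma 3** *For each $m\ge0$ there is $\Lambda_m\ge0$ such that, for all $b\ge1$, $\varepsilon$, and $K$, a $(b+m,\varepsilon,K)$-certificate yields a $(b,4\varepsilon,K-\Lambda_m)$-certificate.*

**Proof.** Let $m\ge1$, the case $m=0$ being trivial. Take finite sets $E_\ell\subset Z_\ell^m$ with $P^\theta(E_1\times E_2)\ge3/4$. Choose $A_\ell\subset E_\ell$ to maximize

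$$P^\theta(A_1\times A_2)-\tfrac14P^\theta(A_1)-\tfrac14P^\theta(A_2).$$

(This is a potential-maximization argument, as in Ui, 2001.) The maximum is at least $1/4$, so $P^\theta(A_\ell)\ge1/4$. Removing an element cannot increase the objective, so $P^\theta(A_{\hat\ell}\mid a)\ge1/4$ for all $a\in A_\ell$. Let $\Lambda_m\ge0$ bound the log-likelihood ratios on $A_1$ and $A_2$ from above.

Given the certificate $(F_1,F_2)$, put

$$F'_\ell=\{h\in Z_\ell^b:(h,a)\in F_\ell\text{ for some }a\in A_\ell\}.$$

Condition (iii) holds with margin $K-\Lambda_m$. The set $(F'_\ell)^c\times A_\ell$ is disjoint from $F_\ell$, so $P^\theta((F_\ell')^c)\,P^\theta(A_\ell)\le\varepsilon$. For the same reason, if $(h,a)\in F_\ell$ with $a\in A_\ell$, then

$$P^\theta\big((F'_{\hat\ell})^c\mid h\big)\,P^\theta(A_{\hat\ell}\mid a)\le\varepsilon.$$

These inequalities give (i) and (ii). ■

### 3.3 Proof of Proposition 2

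Let $\kappa_S\le k$ on $T$, and fix $\varepsilon,K>0$. By Lemma 1, there is $s_0\in S$ such that every $s\ge s_0$ in $S$ has an $(s,\varepsilon,0)$-certificate. Let $\Lambda$ be the largest $\Lambda_m$ with $m\le\max\{k,s_0\}$.

Every $b$ with $d_S(b)\le k$ has a $(b,4\varepsilon,-\Lambda)$-certificate: apply Lemma 3 to date $s_0$ if $b\le s_0$, and to date $b+d_S(b)$ otherwise. If in addition $b$ is sufficiently large, Lemmas 1 and 3 give a $(b,4\varepsilon,kK+k\Lambda)$-certificate.

For $t\in T$, take a list attaining $\kappa_S(t)$. It has at most $k$ entries, each with $d_S(b_i)\le k$. Its sum is $Dt$ with $1\le D\le k$, so its largest entry is at least $t/k$. For large $t$, Lemma 2 therefore gives a $(t,4k\varepsilon,K)$-certificate. Lemma 1 completes the proof. ■

## 4 A Counterexample Whenever the Cost Is Unbounded

### 4.1 The Result and Its Consequences

Our main result is that Proposition 2 cannot be improved for any $S$.

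**Proposition 3** *Suppose $\kappa_S(t)\to\infty$ as $t\to\infty$ in $T$. There is a model satisfying Assumption 1, with $\Theta=\{\theta_0,\theta_1\}$, a uniform prior, and each agent's one-period log-likelihood ratio in $[-2,2]$, such that*

*(i) $C_t^{0.98}(\theta_1)=\varnothing$ for all but finitely many $t\in T$, and*

*(ii) the agents commonly learn $\Theta$ along $S$.*

If $\kappa_S$ is unbounded on $T$, Proposition 3 applies to an infinite subset of $T$. With Proposition 2, this gives the characterization.

**Corollary 1** *$S$ forces $T$ if and only if $\kappa_S$ is bounded on $T$.*

**Corollary 2** *$S$ forces $\mathbb N$ if and only if, for some $k$, every positive integer is a sum of at most $k$ elements of $S\cup\{1\}$.*

**Proof.** The condition gives $\kappa_S\le k\min S$. Conversely, suppose $\kappa_S\le k$ everywhere. For each $t$, an optimal list sums to $Dt$ with $D\le k$. Repeat it $k!/D$ times and round each entry up to $S$. This gives a sum of at most $k\cdot k!$ elements of $S$ lying in $[k!\,t,\ k!\,(t+k)]$. Given $n>(k+1)!$, take $t=\lfloor n/k!\rfloor-k$ and add at most $(k+1)!$ ones to reach $n$. Smaller $n$ are sums of at most $(k+1)!$ ones. ■

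Every positive integer is a sum of at most four squares (Lagrange), and every integer above one is a sum of boundedly many primes (Schnirelmann); see Nathanson (1996). So the squares and the primes each force all dates.

**Corollary 3** *Let $S=\{2^n:n\ge1\}$.*

*(i) There is a model as in Proposition 3 with common learning along $S$ and $C_t^{0.98}(\theta_1)=\varnothing$ on a set of dates of natural density one.*

*(ii) For real $\xi\ge1$, $S$ forces $\{\lfloor\xi2^n\rfloor:n\ge1\}$ if and only if $\xi$ is rational.*

**Proof.** If $\kappa_S(t)\le k$, then for some $1\le D\le k$ and $0\le r\le k$, the number $Dt+r$ is a sum of at most $k$ powers of two, each at most $t+k$.

(i) For fixed $k$, only $O((\log N)^k)$ dates $t\le N$ have $\kappa_S(t)\le k$. Choose $N_1<N_2<\cdots$ so that there are at most $N/k$ such dates whenever $N\ge N_k$. Let $T$ contain $t\in[N_k,N_{k+1})$ exactly when $\kappa_S(t)>k$. Then $T$ has density one and $\kappa_S\to\infty$ along $T$.

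(ii) Write $t_n=\lfloor\xi2^n\rfloor$. If $\xi=a/b$, then $bt_n=a2^n-r$ with $0\le r<b$. The list with $a-1$ entries $2^n$ and one entry $2^n-r$ shows that $\kappa_S(t_n)\le a+b$ for large $n$.

Conversely, suppose $\kappa_S(t_n)\le k$ for all $n$. Then $k!\,t_n$, and hence $\lfloor k!\,\xi2^n\rfloor$, is a sum of boundedly many terms $\pm2^i$ with $i\ge0$. Among nonnegative integers, adding or subtracting a power of two changes the number of runs of ones in the binary expansion by at most one. The binary expansion of $k!\,\xi$ thus has finitely many runs of ones, so $\xi$ is rational. ■

**Remark 1 (Limits of the example)** The signal sets must be infinite, by the positive theorem of CEMS. Each agent's signals have full support in our example, but their joint distribution under $\theta_1$ does not.

We have not optimized the constant $0.98$. It cannot be lowered below $1/2$. Kajii and Morris (1997) show that, with two agents and $q<1/2$, an event of probability $1-\delta$ is common $q$-belief with probability at least $1-\delta(1-q)/(1-2q)$. Apply this under $P^\theta$ to the event that both posteriors on $\theta$ are near one. Individual learning then gives $P^\theta(C^q_t(\theta))\to1$ for every $q<1/2$. ♦

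### 4.2 Outline of the Proof

Under $\theta_1$, the agents observe the two ends of a random edge in a weighted graph. A history at date $t$ places $t$ *particles* on the graph, one for each period. Passing from one agent's history to the other's moves each particle one step of a random walk, independently. A "step" below thus refers to an order of belief, with the date held fixed.

To refute common belief, we steer the particles to a configuration unfavorable to $\theta_1$, using at each step an event of probability above $1/49$. To establish it, we keep them away from such configurations, excluding at each step only an event of small probability.

The graph consists of an infinite ladder and one nearly one-way channel for each date $t\in T$. Using the ladder, we can send $t$ particles down this channel side by side. There they receive random names. Each set of names has a *flag*, carried by its members and lost at a small rate. Any one flag can be preserved by excluding events of small probability. But if many flags are widely held, then one of them loses a holder with substantial probability. So we can steer to a configuration in which few flags survive.

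Further down the channel, the particles display log-likelihood ratios whose total is nonpositive. The ratios have a large sum over any surviving flag whose size is large and close below a date in $S$. Such ratios exist because $\kappa_S(t)$ is large (Lemma 4). At date $t$, the nonpositive total destroys common belief. At a date $s\in S$, it is enough to preserve the single flag belonging to the particles that travel together.

### 4.3 Preliminary Results: Weights and Counts

For a function $w$ on a finite set, write $w(A)=\sum_{a\in A}w(a)$. Let $\Phi(k)\equiv7k^2\,k!\,\min S$.

**Lemma 4** *Suppose $\kappa_S(t)\ge\Phi(k)$. Let $X$ have $t$ elements, and let $\mathscr A$ be a family of at most $k$ nonempty subsets of $X$. There is $w:X\to[-\frac14,\frac14]$ with $w(X)\le0$ and*

$$w(A)\ge\min\{k,|A|/4\}-\tfrac12d_S(|A|)\qquad\text{for all }A\in\mathscr A.\tag{3}$$

**Proof.** We may assume $\mathscr A\neq\varnothing$. Denote the right side of (3) by $\beta_A$. The constraints (3) are satisfied by $w\equiv1/4$. By linear programming duality, the minimum of $w(X)$ subject to (3) and $|w|\le1/4$ equals

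$$\max_{y\ge0}\ \Big\{\sum_Ay_A\beta_A-\frac14\sum_{a\in X}\Big|1-\sum_{A\ni a}y_A\Big|\Big\}.$$

Suppose this value is positive. The hyperplanes $\sum_{A\ni a}y_A=1$ cut the nonnegative orthant into polyhedra on which the objective is affine, so the maximum is attained at a vertex of one of them. That vertex solves a nonsingular system of at most $k$ equations whose coefficients and right sides are zeros and ones. By Cramer's rule, $y_A=n_A/D$ for integers $0\le n_A\le k!$ and $1\le D\le k!$. Positivity and the triangle inequality give

$$\frac12\sum_An_A\,d_S(|A|)+\frac14\Big|Dt-\sum_An_A|A|\Big|<k\sum_An_A\le k^2k!.$$

Form the list with $n_A$ entries equal to $|A|$ for each $A$. Its cost is less than $3k^2k!$, and its sum is within $4k^2k!$ of $Dt$. We can raise the sum by one by appending an entry $1$, at cost $\min S$. We can lower it by one by reducing an entry (deleting it if it becomes zero), at cost at most $1$. Adjusting the sum to $Dt$ shows that $\kappa_S(t)<\Phi(k)$, a contradiction. ■

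**Lemma 5** *Let $W$ count the successes in $m$ independent trials, each with success probability at most $\delta$. If $\alpha\ge2\delta>0$ and $g\ge0$ is an integer, then*

$$\Pr(W>\alpha m+g)\le\frac{\delta/\alpha}{\max\{1,g\}}.$$

**Proof.** Assume $m\ge1$. For $g=0$, use Markov's inequality. For $g\ge1$, Chebyshev's inequality gives the bound $m\delta/(\alpha m/2+g)^2\le\delta/(2\alpha g)$. ■

### 4.4 The Signals

Discard finitely many dates so that $T=\{t_1<t_2<\cdots\}$ has $t_j\ge2$ and $\kappa_S(t_j)\ge\Phi(2)$ for all $j$. Let $k_j$ be the largest $k$ with $\Phi(k)\le\kappa_S(t_j)$. Then $k_j\ge2$ and $k_j\to\infty$.

**The ladder.** The ladder has vertices $0,1,2,\ldots$, called rungs. Rung $0$ is the *root*. Edge weights are symmetric, with $c(0,0)=1$ and $c(n-1,n)=9^{-n}$. Rung $n$ has *height* $e(n)=n$.

We attach channels $j=1,2,\ldots$ in turn. While describing channel $j$, write $t=t_j$ and $k=k_j$.

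**Labels and rosters.** There are $Q_j\equiv800\cdot2^jt^9$ *names*. A *flag* is a nonempty set of names. A *label* consists of a name and a collection of flags, each containing that name. We say that the label carries these flags.

Let $R$ be a set of $t$ labels with distinct names, and let $X_R$ be its set of names. For a flag $I$, let $I_R\subset I\cap X_R$ be the set of names of the labels in $R$ that carry $I$. The flag is *live* in $R$ if $|I_R|>|I|/2$. Call $R$ a *roster* if at most $k$ flags are live in it.

For each roster $R$, Lemma 4 gives $w_R:X_R\to[-\frac14,\frac14]$ with

$$w_R(X_R)\le0,\qquad w_R(I_R)\ge\min\{k,|I_R|/4\}-\tfrac12d_S(|I_R|)\ \text{ for every live }I.\tag{4}$$

Let $H_j\equiv t\,2^{Q_j}$ and $L_0\equiv0$. Assign to the finitely many rosters distinct powers of two $\tau_R>H_j+L_{j-1}$, and let $L_j$ be the largest of these. Set

$$\alpha_j\equiv\frac{2^{-j}}{20\,t^4(L_j+1)},\qquad\rho_j\equiv2^{-j-1}\alpha_j.$$

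Note that $\sum_j2\rho_j\le0.01$ and $2\rho_jt_j\le0.01$.

**The channel.** The channel has consecutive integer *positions*, running from a negative number $v_1$, chosen below, to $L_j+1$. Each of the positions $0,\ldots,L_j$ has one vertex per label. Every other position has a single vertex. A vertex $x$ at position $v$ has height $e(x)=L_j+2-v$.

A transition kernel $G$ moves a particle *forward* one position, and from position $L_j+1$ to the root. It treats labels as follows.

- From position $-1$ to $0$, the particle receives a uniformly random name and all flags containing that name.
- From $v$ to $v+1$ with $0\le v<H_j$, it drops each flag $I$ that it carries with probability $2/(k|I|)$, independently.
- The label then stays fixed until it is erased on leaving position $L_j$.

Let $\mu(x)$ be the probability that a particle started at position $v_1$ and moved by $G$ visits $x$. Delete the vertices with $\mu(x)=0$. Give the edge from a channel vertex $x$ to a forward neighbor $y$ the weight

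$$c(x,y)=c(y,x)=\rho_j^{\,e(x)}\mu(x)\,G(x,y).$$

**The ports.** Let $f\equiv\lceil\log_3(60t)\rceil$ and $v_t\equiv-1$. For $i=t,t-1,\ldots,1$, choose a rung $n_i$, not used for any earlier port of any channel, so high that

$$3^{-n_i}\le\rho_j^{\,L_j+3-v_i}.\tag{5}$$

Join rung $n_i$ to the vertex at position $v_i$, called a *port*, by an edge of weight $9^{-n_i-1}$. If $i\ge2$, set

$$v_{i-1}\equiv v_i-(f+n_i+1).\tag{6}$$

By (5), rung $n_i$ has greater height than its port. This completes the graph.

Let $c(x)=\sum_yc(x,y)$. Define the random walk $M(x,y)\equiv c(x,y)/c(x)$, the distribution $\psi(x)\equiv c(x)/\sum_yc(y)$, and the function $V(x)\equiv3^{e(x)}$.

**Lemma 6** *The total weight is finite, and:*

*(i) From any vertex of channel $j$, the walk moves forward with probability at least $1-2\rho_j$. Conditional on doing so, it follows $G$.*

*(ii) Channel $j$ has $\psi$-probability at most $2\rho_j$.*

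*(iii) From a rung, a move to any given adjacent rung or port has probability at least $1/11$, as does staying at the root.*

*(iv) $\sum_yM(x,y)V(y)\le0.6\,V(x)+3$ for all $x$.*

**Proof.** Write $\rho=\rho_j$. At a channel vertex $x$, the forward edges weigh $\rho^{e(x)}\mu(x)$ in total. The backward edges weigh at most $\rho$ times as much. By (5), an edge from a port to its rung $n$ weighs at most $3^{-n}\rho$ times as much. This gives (i). Summing $c(x)$ over the channel gives at most $(1+2\rho)\sum_{e\ge1}\rho^e\le2\rho$. The total weight is therefore finite, and it is at least one, giving (ii).

At a rung $n\ge1$, the downward edge weighs nine times as much as the upward edge and nine times as much as the port edge, if there is one. At the root, $c(0)=1+\frac19+\sum_j\rho_j\le\frac{11}9$. This gives (iii).

For (iv), all neighbors of the root have $V\le3$. From any other rung, the height rises by one with probability at most $1/10$ and otherwise falls, so the expectation is at most $(\frac3{10}+\frac9{30})V(x)$. From a channel vertex, it is at most $V(x)/3+3\rho V(x)+\rho$. ■

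**The distributions.** A vertex of channel $j$ is a *display vertex* if, for some roster $R$ of that channel, its position is $\tau_R$ and its label belongs to $R$. All other vertices of the graph are *ordinary*.

A signal is a vertex together with a *score*. At a display vertex with roster $R$ and name $a$, the score is $w_R(a)$. At an ordinary vertex, it is $2$ with probability $\gamma$ and $-2$ otherwise.

Under $\theta_1$, the agents' vertices are $(x,y)$ with probability $\psi(x)M(x,y)$, which is symmetric in $x$ and $y$. Their scores are independent given the vertices. Let $\phi^{\theta_1}$ be the common marginal distribution of a signal. Under $\theta_0$, the agents' signals are independent, each with distribution

$$\phi^{\theta_0}(x,\sigma)\equiv\exp(-\sigma)\,\phi^{\theta_1}(x,\sigma),$$

where $\sigma$ is the score.

We choose $\gamma$ to make this a probability distribution. Display vertices have total $\psi$-probability at most $0.01$ and scores in $[-\frac14,\frac14]$. So we need $\gamma\exp(-2)+(1-\gamma)\exp(2)$ to equal a given number in $[0.99,1.01]$, and the solution satisfies $7/8<\gamma<1$. Under $\theta_1$, an ordinary score thus has mean at least $3/2$ and variance at most $4$.

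Assumption 1 holds, and $\lambda_\ell^{\theta_1\theta_0}(h)$ is the total score of $h$. The *configuration* of a history is its list of vertices, whose coordinates we call particles. Given $\theta_1$ and either agent's history, the other's configuration is obtained by moving each particle independently according to $M$.

### 4.5 Proof of Proposition 3(i)

Fix $t=t_j$ and suppose $C_t^{0.98}(\theta_1)\neq\varnothing$. Define $F_1$ and $F_2$ by (1), and let $Y$ be the set of configurations of histories in $F_1\cup F_2$. Then $Y$ is nonempty. By (2), one step of the walk from a configuration in $Y$ leaves $Y$ with probability at most $1/49$. We may therefore require any event of probability greater than $1/49$ at the next step and still find a successor in $Y$.

**Step 1: Lowering the particles.** Let $U$ be the sum of $V$ over the particles. If $U>60t$, Lemma 6(iv) bounds its expected next value by $0.65U$. By Markov's inequality, the next value is at most $0.9U$ with probability greater than $1/4$. Requiring this repeatedly, we reach a configuration in $Y$ with $U\le60t$.

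**Step 2: Aligning them.** We proceed in stages $i=1,\ldots,t$. At the start of stage $i$, the sum of $V$ over particles $i,\ldots,t$ is at most $60t$, so particle $i$ has height at most $f$. The stage lasts $f+n_i+1$ steps, during which we require the following.

- Particle $i$ goes to the root, down the ladder or forward along a channel, and waits there until $f$ steps have passed. It then climbs to rung $n_i$ and crosses to the port at $v_i$.
- Particles $1,\ldots,i-1$, which are in channel $j$, move forward.
- The sum of $V$ over particles $i+1,\ldots,t$ stays at most $60t$.

At each step these requirements are independent. By Lemma 6, the first has probability at least $1/11$ and the second at least $0.99$. The third has probability at least $0.35$, since the expected next sum is at most $39t$. The product exceeds $0.03>1/49$.

By (6), particles $1,\ldots,i$ are all at position $v_i$ at the end of stage $i$. So $Y$ contains the configuration with every particle at position $-1$ of channel $j$.

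**Step 3: Removing flags.** From now on, require that all particles move forward, which has probability at least $0.99$ at each step. At the first step, also require distinct names. This has conditional probability at least $1-t^2/Q_j\ge1/2$.

In each of the next $H_j$ steps, if more than $k_j$ flags are live, also require that some particle drop a flag. A live flag $I$ has more than $|I|/2$ holders, each of whom drops it with probability $2/(k_j|I|)$. The requirement thus has conditional probability at least $1-\exp(-1)>1/2$.

The particles initially carry fewer than $H_j$ flags in total, counted with multiplicity, and the number of live flags never rises. Hence their labels form a roster $R$ by position $H_j$.

Continue forward to position $\tau_R$. Every particle is now at a display vertex, so any history with this configuration has total score $w_R(X_R)\le0$. Its posterior on $\theta_1$ is at most $1/2$, contradicting (1). ■

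### 4.6 Proof of Proposition 3(ii)

Under $\theta_0$ the agents' signals are independent, and $\lambda^{\theta_0\theta_1}_\ell$ has positive drift. The sets $\{\lambda_\ell^{\theta_0\theta_1}\ge K\}$ therefore form certificates for $\theta_0$, with error tending to zero, at all late dates. It remains to construct certificates for $\theta_1$ along $S$.

Fix an integer $g\ge1$ and a date $s\in S$ with $s\ge t_g^4$. There are now $s$ particles. Call channel $j$ *small* if $t_j^4\le s$ and *large* otherwise. The small channels are $1,\ldots,J$, where $g\le J\le s^{1/4}$. Let

$$g_j\equiv\begin{cases}g,&j\le g,\\0,&j>g,\end{cases}\qquad\Delta\equiv g\sum_{j\le g}(L_j+1),\qquad k^*\equiv\min_{j>J}k_j.$$

As $s\to\infty$ with $g$ fixed, $\Delta$ is constant and $k^*\to\infty$. Note also that

$$\sum_j\frac{2^{-j}}{\max\{1,g_j\}}\le\frac1g+2^{-g}\le\frac2g.\tag{7}$$

**Slips, batches, and bookings.** A *path* is a sequence of configurations $x^0,\ldots,x^n$ in which every move has positive probability. Step $u\ge1$ leads from $x^{u-1}$ to $x^u$.

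A particle *slips* in channel $j$ at step $u\ge1$ if it is in that channel in $x^{u-1}$ and does not move forward. A particle in channel $j$ in $x^0$ is counted as slipping there at step $0$.

The particles that move from position $-1$ to $0$ of channel $j$ at step $u$, if there are any, form a *batch*. Within a step, we first reveal which particles move forward, and then name the batches in order of $j$.

The *display steps* of this batch are the numbers $u+\tau_R$, as $R$ ranges over the rosters of channel $j$. A member whose name lies in $X_R$ is *booked* for step $u+\tau_R$. The booking is *cancelled* if the member slips at one of the steps $u+1,\ldots,u+\tau_R$. It is *outstanding* until it is cancelled or its step arrives.

Two batches share at most one display step. If they are named at the same step, they lie in different channels and use disjoint sets of numbers $\tau_R$. If not, the equation $u+\tau_R=u'+\tau_{R'}$ has at most one solution, because a nonzero difference of two powers of two determines both powers. Moreover, all of a particle's outstanding bookings come from one batch. Consequently,

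$$\text{when a batch is named, at most }s\text{ bookings in all are outstanding for its display steps.}\tag{8}$$

**Admissible paths.** A path is *admissible* if it obeys four rules.

**(A1)** At each step $u$, at most $\alpha_jm+g_j$ particles slip in channel $j$. Here $m$ is the number of particles in that channel in $x^{u-1}$, or $m=s$ if $u=0$.

**(A2)** The members of a batch in a large channel have distinct names. None is booked for a step that has an outstanding booking from an earlier batch.

**(A3)** In a batch of $m$ particles in a small channel $j$, no name goes to more than $s/(20t_j)$ members. For each step that already has at least $s/20$ outstanding bookings, at most $m/40+g_j$ members are booked.

**(A4)** If a batch in a large channel has more than $s/2$ members, and $I$ is its set of names, then no member drops the flag $I$ before its label is erased.

For a large channel, $\alpha_js<1$ and $g_j=0$. Thus (A1) rules out all slips in large channels.

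**Lemma 7** *Under $\theta_1$, an agent's configuration is an admissible path of length zero with probability at least $1-2/g$. For sufficiently large $s$, every admissible path remains admissible after one more step of the walk with probability at least $1-6/g$.*

**Proof.** Apply Lemma 5 with $\delta=2\rho_j$ and $\alpha=\alpha_j$, so that $\delta/\alpha=2^{-j}$. By Lemma 6 and (7), rule (A1) fails with probability at most $2/g$, both at step $0$ and at any later step. This proves the first claim. We now bound the probabilities of violating the other rules at a new step.

Consider a batch in a large channel $j$. By (8), rule (A2) forbids at most $st_j$ names. A forbidden or repeated name occurs with probability at most

$$\frac{s(st_j+s)}{Q_j}\le\frac{2t_j^9}{Q_j}\le2^{-j}.$$

The sum over $j>J$ is at most $1/g$.

Consider a batch in a small channel $j$. The number of members receiving a given name has mean and variance at most $s/Q_j\le s/(40t_j)$. By Chebyshev's inequality and a union bound over names, the first part of (A3) fails with probability at most $1600t_j^2/s$. The sum over small channels is at most $1600s^{-1/4}$.

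By (8), the second part of (A3) concerns at most $20$ display steps of the batch. Apply Lemma 5 to each, with $\delta=t_j/Q_j$ and $\alpha=1/40$. Since $800t_j/Q_j\le2^{-j}$, (7) bounds the total probability of failure by $2/g$.

Finally, on an admissible path at most one batch subject to (A4) occupies labelled positions at a time. Some member drops its flag $I$ with probability at most $|I|\cdot2/(k_j|I|)\le2/k^*$.

The bounds sum to $5/g+1600s^{-1/4}+2/k^*$, which is at most $6/g$ for large $s$. ■

Say that a particle *displays* if it is at a display vertex. Its *value* is its score if it displays, and $1$ otherwise. Let $\Psi(x)$ be the total value of a configuration $x$.

**Lemma 8** *If $x^0,\ldots,x^n$ is admissible, then $\Psi(x^n)\ge\min\{k^*,s/8\}-4\Delta$.*

**Proof.** Call a slip in channel $j$ *recent* if it occurs at a step $u\ge n-L_j$. Trace back a particle that displays in channel $j$ in $x^n$. Either it has a recent slip in that channel, or it has moved only forward since being named and holds an uncancelled booking for step $n$.

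In large channels there are no slips. By (A2), all particles displaying in large channels therefore belong to a single batch.

**Step 1: Displays in small channels.** Let $\mathscr N$ be a set of $N$ particles with one of the following properties. Either it contains all particles, or $n>L_J$ and it contains every particle that is in a small channel in any of $x^{n-L_J-1},\ldots,x^n$. By (A1), the number of recent slips in small channels is at most

$$\sum_{j\le J}(L_j+1)(\alpha_jN+g_j)\le\frac N{20}+\Delta.\tag{9}$$

Call a batch in a small channel *relevant* if $n$ is one of its display steps. Channel $j$ has at most $L_j$ relevant batches, and their members lie in $\mathscr N$. Between two successive memberships in relevant batches, a particle must make a recent slip in the channel of the first. By (9), the sizes of the relevant batches sum to at most $2N+\Delta$.

Call a relevant batch *restricted* if at least $s/20$ bookings for step $n$ were outstanding when it was named. By (A3), the number of bookings for step $n$ made by restricted batches is at most

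$$\frac{2N+\Delta}{40}+\Delta\le\frac N{20}+2\Delta.$$

Let $W$ be the number of uncancelled bookings for step $n$ made by unrestricted relevant batches. Adding (9), the number of particles displaying in small channels is at most

$$\frac N{10}+3\Delta+W.\tag{10}$$

Moreover, $W\le s/10$. Indeed, when the last unrestricted relevant batch was named, fewer than $s/20$ bookings for step $n$ were outstanding. That batch added at most $t_j\cdot s/(20t_j)=s/20$ more, by (A3).

**Step 2: At most $s/2$ particles display in large channels.** Take $N=s$ in (10). At most $0.7s+3\Delta$ particles display in all, and each has value at least $-1/4$. Hence

$$\Psi(x^n)\ge s-\tfrac54(0.7s+3\Delta)\ge s/8-4\Delta.$$

**Step 3: More than $s/2$ particles display in large channels.** They belong to one batch, in a channel $j>J$. All its members are at the position $\tau_R$ of some roster $R$. Let $I$ be the batch's set of names. The names are distinct, so there are $r=s-|I|$ other particles.

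The batch was named at step $n-\tau_R<n-L_J$ and has been in channel $j$ since. We may thus take $\mathscr N$ to be the $r$ other particles. Every relevant batch was named later, when more than $s/2$ bookings for step $n$ were outstanding, so $W=0$. By (10), the other particles have total value at least

$$r-\tfrac54\Big(\frac r{10}+3\Delta\Big)\ge\frac r2-4\Delta.\tag{11}$$

By (A4), each displaying member of the batch has a label in $R$ that carries $I$. Its name therefore lies in $I_R\subset I$. It follows that $|I_R|>s/2\ge|I|/2$, so $I$ is live in $R$.

A member with name $a\in I_R$ has value $w_R(a)$ or $1$, and so at least $w_R(a)$. Every other member has value $1$. Because $s\in S$, we have $d_S(|I_R|)\le s-|I_R|$. By (4), the batch has total value at least

$$\min\{k_j,s/8\}-\frac{s-|I_R|}2+\big(|I|-|I_R|\big)\ \ge\ \min\{k^*,s/8\}-\frac r2.$$

Adding (11) proves the lemma. ■

**The certificate.** For each agent, let $F_\ell$ be the set of date-$s$ histories whose configuration $x$ is the endpoint of some admissible path and whose total score is at least $\Psi(x)-g$.

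Condition on $\theta_1$ and on any configuration $x$ with $m$ particles at ordinary vertices. The total score minus $\Psi(x)$ has mean at least $m/2$ and variance at most $4m$. By Chebyshev's inequality, it falls below $-g$ with probability at most

$$\frac{4m}{(m/2+g)^2}\le\frac2g.$$

Further conditioning on the other agent's history does not change this bound. With Lemma 7, it gives $P^{\theta_1}(F_\ell)\ge1-4/g$ and, for large $s$,

$$P^{\theta_1}(F_{\hat\ell}\mid h)\ge1-8/g\qquad\text{for every }h\in F_\ell.$$

By Lemma 8, $(F_1,F_2)$ is thus an $(s,8/g,K_s)$-certificate for $\theta_1$, where

$$K_s=\min\{k^*,s/8\}-4\Delta-g.$$

For fixed $g$, $K_s\to\infty$ along $S$. Since $g$ was arbitrary, Lemma 1 shows that the agents commonly learn $\theta_1$ along $S$. ■
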